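# On Linearly Separable Boolean Functions Which Are Hard to Specify

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *specification number* of a linearly separable Boolean function of $n$ variables is the least number of labelled examples needed to distinguish it from all other such functions. Call the function *$k$-hard* if this number is at least $2^{n-k}$. The functions with the largest specification numbers can be represented with weights $0$ and $\pm1$, and we ask whether every function which is hard to specify has small weights. We show that the largest integer weight needed by a $k$-hard function, of any number of variables, is $2^{2^{(2/3+o(1))k}}$. The upper bound comes from a tight inequality between the specification number and the number of classes of symmetric variables. The lower bound comes from a construction based on Behrend's method. We also show that specification number at least $2^n/n^a$ is compatible with exponentially large weights when $a>3/2$, but not when $a<3/2$. Finally, we count the $k$-hard functions, to within logarithmic factors in the exponent.

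## 1 Introduction

In the model of teaching of [7, 15], a teacher presents labelled examples until only one hypothesis is consistent with them. Anthony, Brightwell and Shawe-Taylor [3] studied the number of examples required for linearly separable Boolean functions. Their extreme cases show a curious pattern. The functions needing the most examples are the constants, the literals and, if every variable is relevant, the majority functions. All of these have weights $0$ and $\pm 1$. The nested functions need only $n+1$ examples, yet they include the standard examples of functions with exponentially large weights. In this paper we ask how far the pattern extends: *how large can the weights of a function be if it is hard to specify?*

### 1.1 Definitions

For $\alpha\in\mathbf R^n$ and $\theta\in\mathbf R$, we write $t\leftarrow[\alpha,\theta]$ if $t:\{0,1\}^n\to\{0,1\}$ takes the value $1$ exactly when $\langle\alpha,x\rangle\ge\theta$. We then call $\alpha$ a *weight-vector* of $t$. The set of all such functions is $H_n$. An *example* $x\in\{0,1\}^n$ is *positive* if $t(x)=1$ and *negative* otherwise. We often identify an example with the set of co-ordinates at which it is $1$.

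The *specification number* $\sigma_n(t)$ is the least size of a set of examples on which no other member of $H_n$ agrees with $t$. An example is *essential* for $t$ if changing the value of $t$ at that example alone gives a member of $H_n$.

**Definition 1.1** *For a positive integer $k$, a function $t\in H_n$ is $k$-hard if $\sigma_n(t)\ge 2^{n-k}$. The weight $W(t)$ of $t$ is the least value of $\max_i|\alpha_i|$ over all integer weight-vectors $\alpha$ of $t$.* □

Two functions have the same *type* if one is obtained from the other by permuting and complementing co-ordinates and by adding or deleting irrelevant ones. We write $W_k$ for the largest weight of a $k$-hard function, and $\tau_k$ for the number of types of $k$-hard functions. In both cases the number of variables is unrestricted.

Logarithms are to base $2$, the unit vectors are denoted by $e_i$, and $|v|$ is the Euclidean length of $v$. The letters $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next.

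### 1.2 Overview

We first bound the specification number of a function whose relevant variables fall into $r$ classes of symmetric variables. The bound is of order $2^n/r^{3/2}$, and it is attained exactly for all large $r$. We then construct functions which almost attain it, but whose weights are exponential in the number of classes. Together these give our main result, Theorem 2.8:
$$\log\log W_k=\frac{2k}{3}+O\big(\sqrt{k\log k}\big).$$
The same construction gives, for every $a>3/2$, functions with $\sigma_n(t)\ge 2^n/n^a$ and $W(t)=2^{\Omega(n)}$. There are no such functions for $a<3/2$ (Theorem 2.9).

We next show that hard functions are simple in two other senses. They have few subfunctions, and there are few of them. For $2\log n+4\le k\le n/2$, the number of $k$-hard functions in $H_n$ lies between $2^{nk/4}$ and $2^{Cnk\log^2(2n/k)}$ (Theorem 3.4). The number of types satisfies $\log\log\tau_k=2k/3+O(\log k)$ (Theorem 3.5).

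### 1.3 Related Work

We use the following results of [3]. They are, in order, Corollary 2.12, a step in the proof of Theorem 2.13, Proposition 2.14 and Theorem 2.15 of that paper.

**Theorem 1.2** *Let $t\in H_n$.*

*(i) $\sigma_n(t)$ is the number of essential examples of $t$.*

*(ii) If $x$ is an essential positive (resp., negative) example, then $t$ has a weight-vector $\alpha$ for which $x$ is the unique positive example minimising (resp., the unique negative example maximising) $\langle\alpha,\cdot\rangle$.*

*(iii) Adding an irrelevant co-ordinate doubles the specification number.*

*(iv) If $t$ has exactly $\nu$ relevant co-ordinates, then $\sigma_n(t)\le 2^{n-\nu}\binom{\nu+1}{\lfloor(\nu+1)/2\rfloor}$.*

By (iii), hardness, like weight, depends only on the type. The bound in (iv) is at most $2^{n+1}/\sqrt{\nu+1}$, so a $k$-hard function has
$$\nu+1\le 4^{k+1}.\tag{1}$$
In particular, $W_k$ and $\tau_k$ are finite.

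The largest weight in $H_n$ is $2^{(1/2+o(1))n\log n}$; see Muroga [12] for the upper bound, and Håstad [8] and Alon and Vũ [1] for the lower bound. Every member of $H_k$ is $k$-hard, so these results and (1) give
$$(1-o(1))\log k\le\log\log W_k\le(2+o(1))k.$$
We know of no earlier improvement on either side.

Later work on specification numbers has concerned their least and average values. Lozin *et al.* [11] found functions with specification number $n+1$ which are not nested. The average over $H_n$ is $O(n)$ by a result of Doliwa *et al.* [6], and Anthony [2] has shown that it is at most $2n$. It follows that the proportion of $k$-hard functions is at most $2n2^{k-n}$. Since $|H_n|=2^{(1-o(1))n^2}$ (Zuev [18]), this bounds their number only by $2^{(1-o(1))n^2}$.

Part (iv) above rests on Sperner's theorem. Our upper bound follows the same plan, using instead the solution of the Erdős–Moser problem on subset sums. Order the subsets of $\{1,\dots,r\}$ by putting $X\le Y$ if there is an injection $f:X\to Y$ with $f(i)\ge i$ for all $i$. Let $\mu_r$ be the sum of the two largest coefficients of $\prod_{i=1}^r(1+z^i)$.

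**Theorem 1.3** *(i) (Stanley [16]) The coefficients of this polynomial are symmetric and unimodal, and a union of two antichains in this order has at most $\mu_r$ members.*

*(ii) (Sárközy and Szemerédi [13]) $\mu_r\le C2^r/r^{3/2}$.*

Related bounds on subset sums were used by Diakonikolas and Servedio [5] to *approximate* linearly separable functions by functions of small weight. Our question is also akin to the inverse Littlewood–Offord theory of Tao and Vu [17]. There, if $2^n/n^{O(1)}$ examples lie on a hyperplane, then most of its coefficients lie in a generalised progression of polynomial size. Theorem 2.9 shows that having this many essential examples does not force polynomial weights.

The convexity argument in Lemma 2.5 adapts that of Behrend [4]. Proposition 3.2 is in the spirit of results bounding the number of distinct subset sums in terms of their concentration; see [10].

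## 2 The Weights of Hard Functions

### 2.1 Introduction

Call a non-zero vector $d\in\{0,\pm1\}^n$ *invisible* to $t$ if $t(y+d)=t(y)$ whenever $y$ and $y+d$ are both examples. If $d$ is not invisible, then $d$ or $-d$ is the difference of a positive and a negative example. In that case $\langle\alpha,d\rangle$ has the same non-zero sign for every weight-vector $\alpha$. With Theorem 1.2(ii), this gives the following.

**Lemma 2.1** *Let $d\in\{0,\pm1\}^n$ be non-zero. If $t$ has weight-vectors $\alpha,\beta$ with $\langle\alpha,d\rangle\le0\le\langle\beta,d\rangle$, then $d$ is invisible to $t$. In particular, the difference of two distinct essential examples with the same label is invisible.* □

By complementing co-ordinates, we may make $t$ increasing. Call two relevant co-ordinates *equivalent* if interchanging them leaves $t$ unchanged. We refer to the equivalence classes as the *classes* of $t$, and denote their number by $r(t)$.

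If $i$ is relevant, then $\alpha_i>0$ for every weight-vector. If $i$ and $j$ lie in different classes, then $e_i-e_j$ is not invisible, so all weight-vectors put $\alpha_i$ and $\alpha_j$ in the same strict order. The classes are therefore linearly ordered, and the list of their sizes in this order depends only on the type. By averaging over permutations within the classes, we see that $t$ has a weight-vector which is constant on each class and zero on the irrelevant co-ordinates.

The next lemma supplies our simplest examples.

**Lemma 2.2** *Let $t\leftarrow[v,M]$, where $v\in\mathbf Z^n$ and $M\in\mathbf Z$.*

*(i) Every example $x$ with $\langle v,x\rangle\in\{M-1,M\}$ is essential.*

*(ii) Suppose that the set of entries of $v$ is $\{1,\dots,r\}$, where $r$ is sufficiently large, and that $V/3\le M\le 2V/3$, where $V=\sum_i v_i$. Then the classes of $t$, in order, are the sets $\{j:v_j=i\}$ for $i=1,\dots,r$.*

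**Proof:** (i) Let $u_i=1-2x_i$, so that $x$ is the unique example minimising $\langle u,\cdot\rangle$. Suppose that $\langle v,x\rangle=M$ and that $\epsilon>0$ is small. Then $v+\epsilon u$ puts $x$ above all the negative examples and below all the other positive ones, so $x$ is essential. If $\langle v,x\rangle=M-1$, use $v-\epsilon u$.

(ii) Let $0\le i<r$. Fix a co-ordinate of weight $i+1$ and, if $i\ge1$, one of weight $i$. It suffices to find a set of other co-ordinates of total weight $M-1-i$. For then every weight-vector is larger at the first co-ordinate than at the second or, when $i=0$, is positive at the first.

Let $g=\lceil\sqrt r\rceil$. Choose greedily $2g$ disjoint pairs of other co-ordinates, with weights differing by $1$ in $g$ of the pairs and by $g$ in the rest. By taking one member of each pair we can obtain every integer total in an interval $[B,B+g^2]$, where $B=O(r^{3/2})$. Since $V\ge r^2/2$, we have $M-1-i\ge B$, and the unused co-ordinates have total weight greater than $M$. Each has weight at most $r\le g^2$. We can therefore take them one at a time until the amount still needed lies in $[B,B+g^2]$. □

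### 2.2 Upper bounds

**Theorem 2.3** *If $t\in H_n$ and $r(t)=r\ge1$, then*
$$\sigma_n(t)\le 2^{n-r}\mu_r.$$
*For all sufficiently large $r$ and all $n\ge r$, equality can hold.*

**Proof:** Take $t$ to be increasing. Choose one co-ordinate from each class, and number these $1,\dots,r$ in the order of the classes. Fix the values of the other co-ordinates. The $2^r$ examples with these values correspond to the subsets of $\{1,\dots,r\}$.

If $X<Y$ in the order of Theorem 1.3, then every weight-vector gives $Y$ a larger total than $X$. By Theorem 1.2(ii), $X$ and $Y$ cannot be essential examples with the same label. So the essential examples in this subcube form a union of two antichains, and there are at most $\mu_r$ of them. Summing over the $2^{n-r}$ subcubes gives the bound.

For equality, take $v=(1,2,\dots,r)$ and $M=\lceil r(r+1)/4\rceil$. By Lemma 2.2 and Theorem 1.3(i), the function represented by $[v,M]$ has $r$ classes and at least $\mu_r$ essential examples. Now add $n-r$ irrelevant co-ordinates. □

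**Corollary 2.4** *If $t$ is $k$-hard and non-constant, then $r(t)\le C2^{2k/3}$ and $\log W(t)\le Ck2^{2k/3}$.*

**Proof:** The first bound follows from Theorems 2.3 and 1.3(ii). For the second, take $t$ to be increasing and delete its irrelevant co-ordinates. Then $r=r(t)\le n<4^{k+1}$, by (1).

Let $z(x)\in\mathbf Z^r$ list the numbers of ones of $x$ in the classes. Consider the following system in the unknowns $\beta\in\mathbf R^r$ and $\theta$:
$$\langle\beta,z(x)\rangle-\theta\ge0\quad(x\text{ positive}),\qquad \langle\beta,z(x)\rangle-\theta\le-1\quad(x\text{ negative}).$$
It is feasible, since $t$ has a weight-vector constant on classes. Its matrix has rank $r+1$, so some solution satisfies $r+1$ linearly independent constraints with equality. Multiply this solution by the absolute value of their determinant. By Cramer's rule, we obtain an integer solution whose entries have absolute value at most $(r+1)!\,n^{r+1}\le2^{Ckr}$. □

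### 2.3 A construction

The functions we construct have two halves, distinguished by the last co-ordinate, and both halves use the same small weights $v$. In one half the threshold is a popular value of $\langle v,x\rangle$, and this provides many essential examples. In the other half the threshold is attained by very few examples, which we call *ties*. We label the ties so as to force large weights.

The difficulty is that the labels of the ties restrict the ways in which $v$ can be perturbed, and this could destroy the essential examples. We therefore need complete control of the ties, using entries of $v$ not much larger than the number of classes. The following lemma is the main tool.

**Lemma 2.5** *Let $N\ge3$, $\ell\ge1$ and $\Omega\ge2$ be integers. There are positive integers $a_1,\dots,a_N$, each at most $N^{1+2/\ell}\Omega^{C\ell}$, with the following property. For each $1\le j\le N-2$, the only solution in non-negative integers of*
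$$\sum_{i=1}^N m_ia_i=\Omega(a_j+a_{j+1}+a_{j+2})\tag{2}$$
*has $m_j=m_{j+1}=m_{j+2}=\Omega$ and all other $m_i=0$.*

**Proof:** Let $L=3\Omega$ and $q=\lceil N^{1/\ell}\rceil$. List the points of the grid $\{0,\dots,q-1\}^\ell$ as $p_1,p_2,\dots$, with consecutive points at distance $1$. Put $g_i=p_{\lceil i/2\rceil}$.

We assign $\ell+5$ digits to the index $i$:

- the $\ell$ co-ordinates of $g_i$, each in base $Lq$;
- the number $|g_i|^2$, in base $L\ell q^2$;
- the four indicators of the residue of $i$ modulo $4$, each in base $L+1$.

Let $f_i$ be the integer with these digits in mixed-base notation, and let $P$ be the product of the bases. No carry occurs in adding at most $L$ of the $f_i$, repetitions allowed, and so such a sum is less than $P$. Put $a_i=P+f_i$. Since $q\le2N^{1/\ell}$, we have
$$a_i<2P=2(Lq)^\ell L\ell q^2(L+1)^4\le N^{1+2/\ell}\Omega^{C\ell}.$$

Suppose that (2) holds. Its right-hand side is less than $(L+1)P$, so $\sum m_i\le L$. Hence there are no carries on either side. It follows that $\sum m_i=L$ and that each digit has the same total on the two sides.

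Let $h=\lceil j/2\rceil$, so that each of $g_j,g_{j+1},g_{j+2}$ is $p_h$ or $p_{h+1}$. Let $p$ be the midpoint of these two points. Expanding the squares and using the equality of the digit totals, we obtain
$$\sum_i m_i|g_i-p|^2=\Omega\sum_{i=j}^{j+2}|g_i-p|^2=\frac L4.$$
Every integer point other than $p_h$ and $p_{h+1}$ is at distance greater than $1/2$ from $p$. So $m_i=0$ unless $2h-1\le i\le2h+2$. These indices are distinct modulo $4$, and the last four digits now determine the $m_i$. □

We next describe the units from which the ties are made. Let $Q\ge1$ and $s\ge7$ be integers. A *switch* consists of $2Q$ co-ordinates called *selectors*, together with $8Q$ disjoint *blocks* of $s$ further co-ordinates each.

An assignment of values to a switch is *good* if it is constant on fewer than $Q$ blocks. Since $\sum_{i\le Q}\binom{8Q}{i}\le(8e)^Q<2^{5Q}$, the proportion of assignments which are not good is at most
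$$\binom{8Q}{Q}2^{(1-s)Q}\le2^{(6-s)Q}.\tag{3}$$
We say that a real vector $u$ is *opposed* to a $\{0,1\}$-vector $x$ if $u_i<0$ wherever $x_i=1$ and $u_i>0$ wherever $x_i=0$. In that case $x$ is the unique $\{0,1\}$-vector minimising $\langle u,\cdot\rangle$.

**Lemma 2.6** *One can associate with each selector a set of co-ordinates, called a state and consisting of that selector and some whole blocks, so that the following hold.*

*(i) There are an integer $2\le\Omega\le s^{CQ}$ and positive integer loads on the co-ordinates, each at most $\Omega$, such that the sets of total load $\Omega$ are exactly the $2Q$ states.*

*(ii) For every good assignment $x$ and every real $G$, some vector opposed to $x$ has sum $G$ over every state.*

**Proof:** We choose the states by the Gilbert–Varshamov argument. Take a uniformly random $2Q\times8Q$ matrix over the field of two elements. A given non-trivial combination of its rows has fewer than $Q$ non-zero entries with probability less than $2^{5Q-8Q}$. There are fewer than $2^{2Q}$ such combinations. So there is a $\{0,1\}$-matrix $K$ which has rank $2Q$ modulo $2$, and hence over $\mathbf R$, whenever fewer than $Q$ of its columns are deleted. The $i$th state consists of selector $i$ and the blocks $j$ with $K_{ij}=1$.

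For (i), let $\Omega=4(s+1)^{8Q}+1$. Give each co-ordinate in block $j$ the load $2(s+1)^{j-1}$. These loads are even, and their total is less than $\Omega/2$. Give each selector the load which brings the total of its state to $\Omega$. This load is odd and exceeds $\Omega/2$. A set of total load $\Omega$ therefore contains exactly one selector. By the uniqueness of expansions in base $s+1$, it is the corresponding state.

For (ii), put $u_i=1-2x_i$ on the selectors and on the blocks where $x$ is constant. On each remaining block both signs are prescribed, so the sum of $u$ over that block can be made any real number. The conditions on the states are $2Q$ linear equations in these sums. Their matrix has rank $2Q$, so they have a solution. □

**Theorem 2.7** *Let $N\ge6$ be a multiple of $3$, and let $Q,s,\ell$ be positive integers with $(s-6)Q\ge\log(4N)$. For every $n\ge9sQN$ there is $t\in H_n$, depending on all the co-ordinates, such that*
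$$W(t)\ge\frac{2^{(QN-3)/2}}{9sQ}\qquad\text{and}\qquad\sigma_n(t)\ge\frac{2^n}{\sqrt n\,N^{1+2/\ell}\,s^{CQ\ell}}.$$

**Proof:** Divide the first $n-1$ co-ordinates into $N$ switches, $N-2$ co-ordinates called *leaders*, and some *spare* co-ordinates. There is room for this, since $N(2Q+8Qs)+N-1\le9sQN$. Take $\Omega$ from Lemma 2.6, and then $a_1,\dots,a_N$ from Lemma 2.5. Let $b=12\Omega\max_ia_i+1$, and define $v\in\mathbf Z^{n-1}$ as follows:

- a co-ordinate of load $\omega$ in switch $j$ has weight $2\omega a_j$;
- leader $j$ has weight $b-2\Omega(a_j+a_{j+1}+a_{j+2})$;
- a spare co-ordinate has weight $b+1$.

Call $x\in\{0,1\}^{n-1}$ a *tie* if $\langle v,x\rangle=b$. A tie contains no spare co-ordinate. The weights in the switches are even, while $b$ is odd and each leader has weight greater than $b/2$. So a tie contains exactly one leader, say leader $j$. Its total loads $m_i$ in the switches then satisfy (2). By Lemmas 2.5 and 2.6(i), *the ties are exactly the sets consisting of some leader $j$ and one state from each of the switches $j,j+1,j+2$.*

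We now label the ties. Write each $i\in\{1,\dots,QN\}$ as $i=3Qg+3h+f$, where $0\le g<N/3$, $0\le h<Q$ and $f\in\{1,2,3\}$, and assign $i$ to switch $3g+f$. Each switch receives $Q$ indices. Any three consecutive indices are assigned to three consecutive switches, in some order.

Name the $2Q$ states of each switch $X_i^+$ and $X_i^-$, where $i$ runs through its indices. Let $\delta\in\mathbf Z^{n-1}$ be $\pm2^i$ on the selector of $X_i^\pm$, and zero elsewhere. If $x$ is a tie, then $\langle\delta,x\rangle$ is non-zero, and its sign is that of the state of largest index in $x$.

Call $x\in\{0,1\}^{n-1}$ *good* if it is good on every switch. By (3), at least three quarters of all $x$ are good. By Chebyshev's inequality, at least three quarters have $\langle v,x\rangle$ within $|v|$ of its mean. Hence there is an integer $M$ such that the number of good $x$ with $\langle v,x\rangle=M$ is at least
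$$\frac{2^{n-2}}{2|v|+1}\ge\frac{2^n}{\sqrt n\,N^{1+2/\ell}\,s^{CQ\ell}}.\tag{4}$$
Here we have used $|v|\le(b+1)\sqrt n$. Define $t$ by
$$t(x,0)=1\iff\langle v,x\rangle\ge M,$$
$$t(x,1)=1\iff\langle v,x\rangle>b,\ \text{ or }x\text{ is a tie and }\langle\delta,x\rangle>0.$$

We first check that $t\in H_n$. Let $u$ be any vector orthogonal to all the ties; the zero vector is one such. For small $\epsilon>0$, put
$$w=v+\epsilon u+\epsilon^2\delta,\qquad\theta_0=M-\tfrac12,\qquad\theta_1=b.$$
Then for $z\in\{0,1\}$ we have $t(x,z)=1$ if and only if $\langle w,x\rangle\ge\theta_z$. Whatever the values of $\theta_0$ and $\theta_1$, a function of this form is represented by $[(w,\theta_0-\theta_1),\theta_0]$.

We next show that $(y,0)$ is essential whenever $y$ is good and $\langle v,y\rangle=M$. On the leaders and spare co-ordinates put $u_i=1-2y_i$, and let $\eta_j$ be the value of $u$ on leader $j$. Define
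$$G_1=G_2=0,\qquad G_{j+2}=-\eta_j-G_j-G_{j+1}.$$
By Lemma 2.6(ii), we can extend $u$ to a vector opposed to $y$ which has sum $G_j$ over every state of switch $j$. This vector is orthogonal to all the ties, so it may be used in the definition of $w$.

For small $\epsilon$, the example $y$ is then the unique minimiser of $\langle w,x\rangle$ subject to $\langle v,x\rangle\ge M$. Raising $\theta_0$ to just above $\langle w,y\rangle$, and keeping $\theta_1$ fixed, changes the value of $t$ at $(y,0)$ and nowhere else. So $(y,0)$ is essential, and (4) gives the bound on $\sigma_n(t)$.

Now let $\alpha$ be any integer weight-vector of $t$. Let $E_i$ be its sum over $X_i^+$ minus its sum over $X_i^-$. For $1\le i\le QN-2$, consider two ties with the same leader:

- $x$ contains $X_{i+2}^+$, the lighter of $X_{i+1}^\pm$ under $\alpha$, and the lighter of $X_i^\pm$;
- $x'$ contains $X_{i+2}^-$, the heavier of $X_{i+1}^\pm$, and the heavier of $X_i^\pm$.

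Then $t(x,1)=1$ and $t(x',1)=0$, so that
$$E_{i+2}>|E_{i+1}|+|E_i|.$$
Thus $E_3\ge1$, $E_4\ge2$, and $E_{i+2}\ge2E_i$ for $i\ge3$. It follows that $E_{QN}\ge2^{(QN-3)/2}$. Since $E_{QN}$ is a signed sum of at most $9sQ$ entries of $\alpha$, we obtain the bound on $W(t)$.

Finally, there are two disjoint ties $x$ with $t(x,1)=0$, one containing leader $1$ and the other leader $4$. Each of the first $n-1$ co-ordinates is missing from one of them, and adding it changes the label. The last co-ordinate is also relevant, because $t(x,0)$ is constant on the ties and $t(x,1)$ is not. □

### 2.4 The largest weights

We apply Theorem 2.7 with two choices of parameters. The first answers the question of the introduction.

**Theorem 2.8** *For all sufficiently large $k$,*
$$2^{2k/3-C\sqrt{k\log k}}\le\log W_k\le Ck2^{2k/3}.$$

**Proof:** The upper bound is Corollary 2.4. For the lower bound, let $N$ be a large multiple of $3$, and take
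$$Q=1,\qquad s=\lceil\log N\rceil+8,\qquad\ell=\left\lceil\sqrt{\log N/\log\log N}\right\rceil,\qquad n=9sN.$$
Theorem 2.7 gives a function $t$ with $\log W(t)\ge N/3$ and
$$n-\log\sigma_n(t)\le\tfrac32\log N+C\sqrt{\log N\log\log N}.$$
We may choose $N$ with $\log N=2k/3-O(\sqrt{k\log k})$ so that the right-hand side is at most $k$. Then $t$ is $k$-hard. □

The second choice locates the point at which weights exponential in $n$ become possible.

**Theorem 2.9** *Fix $a>0$.*

*(i) If $a<3/2$, then every $t\in H_n$ with $\sigma_n(t)\ge2^n/n^a$ has $W(t)\le2^{O(n^{2a/3}\log n)}=2^{o(n)}$.*

*(ii) If $a>3/2$, then there is $\gamma>0$ such that, for all large $n$, some $t\in H_n$ depending on all the co-ordinates has $\sigma_n(t)\ge2^n/n^a$ and $W(t)\ge2^{\gamma n}$.*

**Proof:** Part (i) is Corollary 2.4 with $k=\lceil a\log n\rceil$.

For (ii), put $\epsilon=a-3/2$, and let $C$ be the constant of Theorem 2.7. Fix $\ell\ge4/\epsilon$. Then fix $s\ge7$ so large that $C\ell\log s/(s-6)<\epsilon/2$. Let $Q=\lceil\log(4n)/(s-6)\rceil$, and let $N$ be the largest multiple of $3$ with $9sQN\le n$.

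For large $n$ the hypotheses of Theorem 2.7 hold. We also have $N^{1+2/\ell}\le n^{1+\epsilon/2}$ and $s^{CQ\ell}\le n^{\epsilon/2}$, so $\sigma_n(t)\ge2^n/n^a$. Since $QN\sim n/(9s)$, we may take $\gamma=1/(20s)$. □

## 3 Counting Hard Functions

Since hard functions can have very large weights, counting weight-vectors gives poor bounds on their number. We count them by means of their invisible vectors instead.

We use Sauer's lemma [14]: if a subset of $\{0,1\}^n$ does not realise all $2^h$ patterns on any set of $h$ co-ordinates, then it has at most $\sum_{i<h}\binom ni$ members. We also use its standard consequence that half-spaces cut out at most $(m+1)^{r+1}$ subsets of a set of $m$ points in $\mathbf R^r$.

### 3.1 Subfunctions

Let $D$ be a set of non-zero vectors in $\{0,\pm1\}^n$ which is closed under negation. Let $\Gamma(D)$ be the graph on $\{0,1\}^n$ in which two examples are adjacent if their difference lies in $D$. If every member of $D$ is invisible to $t$, then $t$ is constant on each component of $\Gamma(D)$.

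**Lemma 3.1** *If every set of $h$ co-ordinates contains the support of a member of $D$, then $\Gamma(D)$ has at most $\sum_{i<h}\binom ni$ components.*

**Proof:** Let $X$ consist of the lexicographically first example in each component. Given a set $J$ of $h$ co-ordinates, take $d\in D$ which is supported in $J$ and has first non-zero entry $-1$. No $y\in X$ can equal $1$ wherever $d_i=-1$ and $0$ wherever $d_i=1$, for then $y+d$ would be an earlier example in the same component. So $X$ omits a pattern on $J$, and Sauer's lemma applies. □

**Proposition 3.2** *Let $t$ be $k$-hard, and let $I$ be any set of co-ordinates. Then at most $4^{(k+1)^2}$ different functions can be obtained from $t$ by fixing the co-ordinates in $I$.*

**Proof:** We may delete the irrelevant co-ordinates, so that $n+1\le4^{k+1}$. At least $2^{n-k-1}$ essential examples have the same label. For any set $J$ of $k+2$ co-ordinates, two of them agree outside $J$. Their difference is invisible, by Lemma 2.1.

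Apply Lemma 3.1 to $\{0,1\}^I$ and the invisible vectors supported in $I$. Assignments in the same component give the same function, and the number of components is at most $(n+1)^{k+1}$. □

Thus the functions of Theorem 2.9(ii) have ordered binary decision diagrams of size $n^{O(\log n)}$ for every order of the variables. For general members of $H_n$, such diagrams can be exponentially large [9].

### 3.2 The number of hard functions

A list of all the invisible vectors needed in Lemma 3.1 would be too long to give a useful count. However, Lemma 2.1 shows that a single pair of weight-vectors can certify many invisible vectors at once. We show that a few such pairs suffice.

**Proposition 3.3** *Let $1\le k\le n$, and fix $r\ge1$ disjoint non-empty sets of co-ordinates. The number of increasing $k$-hard functions in $H_n$ whose classes are these sets is at most $2^{Crk\log^2(2n/k)}$.*

**Proof:** Put $h=2k+2$, $\lambda=\log(2n/k)$ and $T=\lceil2\lambda\rceil+1$. Note that $\binom nh\le2^{h\lambda}$ and $\sum_{i\le h}\binom ni\le2^{Ck\lambda}$.

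Let $R$ consist of one co-ordinate from each class. Let $\Delta$ be the set of non-zero vectors in $\{0,\pm1\}^n$ whose support lies in $R$ and has size at most $h$. Then $|\Delta|\le2^{Ck\lambda}$. For $\alpha,\beta\in\mathbf R^n$, write
$$D(\alpha,\beta)=\{d\in\Delta:\langle\alpha,d\rangle\le0\le\langle\beta,d\rangle\}.$$

Let $t$ be one of the functions to be counted. We claim that $t$ has weight-vectors $\alpha,\beta_1,\dots,\beta_T$ such that every $h$-subset of $R$ contains the support of a member of
$$D_0=D(\alpha,\beta_1)\cup\dots\cup D(\alpha,\beta_T).$$

To see this, take a set $S$ of at least $2^{n-k-1}$ essential examples with the same label. We treat the case in which they are positive, the other being symmetric. Fix any weight-vector $\alpha$. For each $x\in S$, let $\beta_x$ be a weight-vector given by Theorem 1.2(ii).

For an $h$-subset $J$ of $R$, call $x\in S$ *exceptional for $J$* if it is the unique minimiser of $\langle\alpha,\cdot\rangle$ among the members of $S$ agreeing with it outside $J$. If $x$ is not exceptional, then some other $x'\in S$ agrees with $x$ outside $J$ and satisfies
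$$\langle\alpha,x'-x\rangle\le0<\langle\beta_x,x'-x\rangle.$$
In that case $D(\alpha,\beta_x)$ has a member supported in $J$.

At most $2^{n-h}$ examples are exceptional for $J$, and these form a proportion at most $2^{-h/2}$ of $S$. Choose $T$ members of $S$ independently and uniformly. The expected number of sets $J$ for which all $T$ are exceptional is at most $2^{h\lambda-hT/2}<1$. This proves the claim.

The set $D_0$ is determined by $T+1$ subsets of $\Delta$, each cut out by a half-space in $\mathbf R^r$. As $t$ varies, the number of possibilities for $D_0$ is therefore at most
$$(|\Delta|+1)^{(r+1)(T+1)}\le2^{Crk\lambda^2}.$$

We now fix $D_0$ and count the functions giving rise to it. Close $D_0$ under negation and under permutations within classes. Add the vectors $e_i-e_j$ for distinct $i,j$ in the same class, and the vectors $\pm e_i$ for $i$ in no class. Call the resulting set $D$. All its members are invisible to $t$, by Lemma 2.1 and the symmetry of $t$.

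Any set of $h$ co-ordinates contains an irrelevant co-ordinate, or contains two equivalent ones, or can be moved into $R$ by permutations within classes. So Lemma 3.1 applies, and $\Gamma(D)$ has at most $2^{Ck\lambda}$ components.

Choose one example from each component. The function $t$ is determined by its values on these examples. It has a weight-vector which is constant on classes and zero elsewhere, so these values are given by a half-space in $\mathbf R^r$ applied to the numbers of ones in the classes. There are thus at most $2^{Crk\lambda}$ functions for each $D_0$, and the result follows. □

**Theorem 3.4** *For $1\le k\le n$, the number of $k$-hard functions in $H_n$ is at most $2^{Cnk\log^2(2n/k)}$. For $2\log n+4\le k\le n/2$, it is at least $2^{nk/4}$.*

**Proof:** There are $2^n$ ways to choose which co-ordinates to complement. By Corollary 2.4, there are at most $(C2^{2k/3}+1)^n\le2^{Cnk}$ ways to choose the classes. Since $r\le n$, the upper bound follows from Proposition 3.3.

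For the lower bound, let $\kappa=k-\lceil\log n\rceil\ge k/2+1$ and $B=2^{\kappa-1}$. Give the first $\kappa$ co-ordinates the weights $1,2,4,\dots,B$. Give the others arbitrary weights $v_i\in\{1,\dots,B\}$. For an assignment $y$ to the last $n-\kappa$ co-ordinates, let $Y(y)$ be its total weight, and let $Y^*$ be the largest such total.

The intervals $[(j-1)B,jB]$ with $1\le j\le\lceil Y^*/B\rceil\le n$ cover all the values of $Y$. So one of them, say $[M-B,M]$, contains $Y(y)$ for at least $2^{n-\kappa}/n\ge2^{n-k}$ assignments $y$. Each of these extends to an example of total weight exactly $M$. By Lemma 2.2(i), the function $t$ with these weights and threshold $M$ is $k$-hard.

We show that $t$ determines the weights $v_i$. Let $F(y)$ be the number of positive examples extending $y$. This is $2B-M+Y(y)$, truncated to the interval $[0,2B]$. If $y_i=0$, then $F(y+e_i)-F(y)\le v_i$, with equality when $M-2B\le Y(y)\le M-B$. Such a $y$ exists, since $M-B\ge0$, $Y^*-v_i\ge M-2B$, and all the weights are at most $B$. Hence $v_i$ is the largest of these differences.

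We thus obtain $B^{n-\kappa}\ge2^{nk/4}$ distinct $k$-hard functions. □

In particular, only $2^{O(n\log^3n)}$ members of $H_n$ have specification number at least $2^n/n^a$, for any fixed $a$. When functions are counted up to type, the exponent $2/3$ appears again.

**Theorem 3.5** *For all sufficiently large $k$,*
$$c\,2^{2k/3}\le\log\tau_k\le Ck^32^{2k/3}.$$

**Proof:** By (1), each type of $k$-hard function has an increasing representative on $n=4^{k+1}$ co-ordinates. We may take its classes to be consecutive intervals, followed by the irrelevant co-ordinates. There are at most $r=C2^{2k/3}$ classes, and so at most $(n+1)^r$ ways to choose them. Proposition 3.3 now gives the upper bound.

For the lower bound, let $r$ be large, and let each of $1,\dots,r$ occur either once or twice as an entry of $v$. Then $|v|\le\sqrt{2r^3}$. By Chebyshev's inequality, some integer $M$ within $|v|$ of $\frac12\sum_iv_i$ equals $\langle v,x\rangle$ for a proportion at least $cr^{-3/2}$ of the examples.

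By Lemma 2.2(i), the function represented by $[v,M]$ is $k$-hard provided that $r\le c2^{2k/3}$. By Lemma 2.2(ii), the sizes of its classes, in order, are the chosen multiplicities. So the $2^r$ choices give distinct types. □

## 4 Conclusions and Further Work

We have determined, to first order in the second logarithm, how large the weights of a $k$-hard function can be and how many types of such functions there are. Some finer questions remain open.

The term $\sqrt{k\log k}$ in Theorem 2.8 comes from Behrend's method, and we do not know whether a loss of this kind is necessary. Nor do we know whether the factor $\log^2(2n/k)$ can be removed from Theorem 3.4. Theorem 2.9 gives weights $2^{\Omega(n)}$, whereas the largest weights in $H_n$ are $2^{\Theta(n\log n)}$. Can weights of the latter order occur together with specification number $2^n/n^{O(1)}$?

One may also fix $n$ and require every co-ordinate to be relevant. Let $1/2<a<3/2$, and consider the largest value of $\log W(t)$ among such functions with $\sigma_n(t)\ge2^n/n^a$. Theorem 2.7, with $Q,s,\ell$ chosen as in Theorem 2.8, shows that it is at least $n^{a-1/2-o(1)}$. Theorem 2.9 shows that it is at most $n^{2a/3+o(1)}$. These exponents agree only at $a=3/2$. We conjecture that the smaller one is correct.
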